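# A short proof that effects of multiple treatments are identified under unmeasured confounding

Claude

*Autonomous unpublished manuscript*

**Abstract**

When several treatments share an unmeasured confounder, their joint distribution can reveal enough about the confounder to identify causal effects. Miao, Hu, Ogburn and Zhou (2023) proved this without a parametric outcome model, using either *auxiliary variables* or *null treatments*. Their proofs first transfer the causal and completeness assumptions to a relabeled confounder and then show that an integral equation has a unique solution. In this paper, we remove the first stage. We rewrite the integral equation as a single almost sure identity in the true confounder, from which existence, uniqueness and the identification formula can each be read off. The argument is borrowed from proximal inference and proves both theorems in full. It needs completeness only for bounded functions, and it avoids an integrability condition left implicit in the original proofs.

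## 1. Introduction

Observational studies of many simultaneous treatments, such as genetic association studies, can rarely record every confounder. A common remedy is to fit a factor or mixture model to the treatments. Such a model determines the confounder at best up to a relabeling, and it says nothing about how the confounder affects the outcome.

Miao et al. (2023) resolved both difficulties in their Theorems 1 and 2. One may take any member of the model that fits the treatments, solve an integral equation for the outcome model, and average the solution to obtain the potential outcome distribution. This paper gives a simpler proof of these two theorems.

### 1.1 Related work

Wang and Blei (2019) proposed using the dependence among treatments to adjust for confounding, and D'Amour (2019) showed that this dependence alone does not identify the effects. Miao et al. (2023) supplied the missing conditions. Their first theorem has since been applied to recommender systems by Zhang et al. (2023), and Shi et al. (2025) revisited the linear analogue of the second. For the two nonparametric theorems, the simplest earlier proofs known to us are the original ones.

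Guo et al. (2025) distinguish two ways of using proxies of a confounder. The first recovers the latent distribution up to relabeling and then checks that the relabeled confounder is valid for adjustment; see Kuroki and Pearl (2014) and, recently, Vollmer et al. (2026). The proofs of Miao et al. (2023) follow this pattern. The second is proximal inference (Miao et al., 2018). It uses completeness to turn an equation among observed variables into an identity that holds given the true confounder.

Our key step is this proximal argument, which is due to Miao et al. (2018). Behind it is the uniqueness of unbiased estimators based on a complete statistic (Lehmann and Scheffé, 1950). Bounded completeness is also a familiar identifying condition (e.g., Yang et al., 2019). The count of null treatments in Section 4 is that of Miao et al. (2023), with precedents in Kang et al. (2016) and Wang et al. (2017).

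### 1.2 Contribution

We observe that the relabeled confounder can be treated as a proxy, so that nothing has to be proved about it as a confounder. This eliminates the transfer of ignorability, of the exclusion restriction and of completeness, together with the g-formula for the relabeled variable. The remaining arguments for existence and uniqueness merge into one equivalence. The original proofs are already short, so the gain lies in the steps removed more than in length. No lemma or outside result replaces those steps.

Section 2 fixes notation. Section 3 treats auxiliary variables and compares the two proofs, Section 4 treats null treatments, and Section 5 concludes. Complete proofs are in the supplement.

## 2. Preliminaries and conventions

Let $X=(X_1,\ldots,X_p)^{\mathrm T}$ be the treatments, with values in a product set. Let $Y$ be the outcome, $Y(x)$ the potential outcome, and $U$ an unobserved $q$-dimensional confounder. We write $f$ for a density or mass function, and
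$$F(y\mid u,x)=P(Y\le y\mid U=u,X=x)$$
for the true outcome model. All functions are measurable. As in Miao et al. (2023), conditional distributions are fixed versions, and assumptions and equations are understood at every treatment value $x$. Statements about the confounder and the auxiliary variables hold almost surely.

**Assumption 1.**

1. Consistency: $Y=Y(x)$ when $X=x$.
2. Ignorability: $Y(x)\perp\!\!\!\perp X\mid U$.
3. Positivity: $f(x\mid u)>0$ for all $(x,u)$.

By positivity and Bayes' rule, $f(u\mid x)$ and $f(u)$ have the same null sets. For a function of $U$, "almost surely" therefore has the same meaning with or without conditioning on $X=x$.

Ignorability and consistency give
$$P\{Y(x)\le y\mid U\}=P\{Y(x)\le y\mid U,X=x\}=F(y\mid U,x).$$
Taking expectations yields the g-formula (Robins, 1986),
$$P\{Y(x)\le y\}=E\{F(y\mid U,x)\}.\tag{1}$$

The analyst specifies a model for the treatment-confounder distribution that contains the truth. A member $\tilde f$ of the model is *admissible* if it reproduces the observed distribution of the treatments, given the auxiliary variables if there are any. A map $V$ is *invertible* if there is a measurable map $V^{-1}$ with $V^{-1}\{V(u)\}=u$.

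A *candidate* is any conditional distribution function $G(y\mid u,x)$. We regard two candidates as equal if, for each $(x,y)$, they agree for almost every $u$ under $\tilde f(u)$. By right continuity it suffices to consider rational $y$, so the exceptional set can be taken free of $y$.

Miao et al. (2023) state their theorems for densities of $Y$, and those statements follow from ours. By Tonelli's theorem, a conditional density solves their equations exactly when its distribution function solves ours. If $F$ has density $f(y\mid u,x)$, the solution constructed below has density $f\{y\mid V^{-1}(u),x\}$.

## 3. Identification with auxiliary variables

### 3.1 The auxiliary variables assumption

Suppose that a vector $Z$ is observed together with $(X,Y)$. Admissibility now means that $f(x\mid z)=\int\tilde f(x,u\mid z)\,du$.

**Assumption 2.**

1. Exclusion restriction: $Z\perp\!\!\!\perp Y\mid (X,U)$.
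2. Equivalence: each admissible $\tilde f(x,u\mid z)$ is the distribution of $\{X,V(U)\}$ given $Z=z$, for some invertible $V$.
3. Completeness: for each $x$ and each bounded $g$, if $E\{g(U)\mid X=x,Z\}=0$ almost surely, then $g(U)=0$ almost surely.

This is implied by Assumption 2 of Miao et al. (2023). They impose equivalence and completeness at every member of the model, and completeness for all square-integrable $g$. We use these conditions only at the truth, and only for bounded $g$.

From $\tilde f(x,u\mid z)$ and the observed $f(z)$ one computes $\tilde f(u\mid x,z)$ and $\tilde f(u)$. Under equivalence, these are the conditional and marginal distributions of $V(U)$.

### 3.2 Identification

**Theorem 1** (Miao et al., 2023, Theorem 1). *Let Assumptions 1 and 2 hold, and let $\tilde f$ be admissible. Then exactly one candidate $G$ solves*
$$P(Y\le y\mid x,z)=\int G(y\mid u,x)\,\tilde f(u\mid x,z)\,du,\tag{2}$$
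*and this candidate satisfies*
$$P\{Y(x)\le y\}=\int G(y\mid u,x)\,\tilde f(u)\,du.\tag{3}$$

An admissible $\tilde f$ can be chosen from the observed distribution alone, so (3) identifies the distribution of $Y(x)$.

The proof shows that (2) is equivalent to
$$G\{y\mid V(U),x\}=F(y\mid U,x)\quad\text{almost surely, for all }(x,y).\tag{4}$$
This identity exhibits a solution and determines it, and its expectation is (3).

### 3.3 A comparison to the original proof and to proximal inference

The table lists the steps of the original proof of Theorem 1 and what becomes of each. The first three are routine, and the original states them without proof.

| Step in Miao et al. (2023) | In the present proof |
|---|---|
| Ignorability holds given $V(U)$ | Not needed |
| The exclusion restriction holds given $V(U)$ | Not needed |
| $\tilde f(u\mid x,z)$ is complete | Not needed |
| The g-formula holds for $U$ and for $V(U)$ | Needed for $U$ only |
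| The outcome model given $V(U)$ solves (2) | One direction of (2) $\Leftrightarrow$ (4) |
| Any two solutions coincide | The other direction |

The original uniqueness step also applies completeness to a difference of outcome densities. The stated assumption permits this only if the difference is square-integrable in $u$, which is not guaranteed.

**Example 1.** Take the normal factor model in Example 1 of Miao et al. (2023), and let $Y=U+e$ with an independent error $e\sim\chi^2_1$. Then
$$f(y\mid u,x)^2=\frac{\exp(u-y)}{2\pi(y-u)}\qquad(u<y).$$
For every $y$, this has infinite integral against any normal density in $u$. Thus neither the true outcome density nor its difference from a bounded density is square-integrable.

Distribution functions are bounded, so the issue does not arise here. Passing to distribution functions would also repair the original argument.

To see the connection with proximal inference, put $W=V(U)$. As a function of $U$, it trivially satisfies the proxy condition $W\perp\!\!\!\perp (X,Z)\mid U$, and (2) is the bridge equation of Miao et al. (2018) for this proxy. It does not matter that $W$ is unobserved. The equation involves $W$ only through its joint distribution with $(X,Z)$, which $\tilde f$ supplies.

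The proof also shows what invertibility and completeness each contribute.

**Proposition 1.** *Let Assumption 1 and the exclusion restriction hold. Let $\tilde f(x,u\mid z)$ be the distribution of $\{X,V(U)\}$ given $Z=z$, where $V$ need not be invertible.*

*(i) Under completeness, (2) has at most one solution, and any solution satisfies (3).*

*(ii) Suppose also that applying some map $V'$ to the confounder carries $\tilde f(x,u\mid z)$ back to $f(x,u\mid z)$. Under completeness, $V'\{V(U)\}=U$ almost surely, and (2) has a solution.*

*(iii) If $V$ is invertible and completeness fails, there is an outcome satisfying the standing assumptions for which (2) has more than one solution.*

The transfer argument does not give part (i), because for constant $V$ its first step would assert that there is no confounding. In that case, part (i) is the usual reasoning about a negative control exposure (Lipsitch et al., 2010): under completeness, if $Z\perp\!\!\!\perp Y\mid X$, then $Y(x)$ has the distribution of $Y$ given $X=x$.

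When equivalence is imposed at every member of the model, as in Miao et al. (2023), applying it at $\tilde f$ provides the map $V'$ of part (ii). The word "invertible" can therefore be deleted from their Assumption 2. Part (iii) shows that bounded completeness cannot be weakened if uniqueness is to hold for every outcome.

## 4. Identification under the null treatments assumption

### 4.1 Identification

Now only $(X,Y)$ is observed, and admissibility means that $f(x)=\int\tilde f(x,u)\,du$. Define the confounded and the active treatments by
$$\mathcal C=\{i: f(u\mid x)\text{ varies with }x_i\},\qquad \mathcal A=\{i: F(y\mid u,x)\text{ varies with }x_i\}.$$
Define $\mathcal A(G)$ in the same way for a candidate $G$. Changes on null sets of $u$ are ignored, under $f(u)$ for $\mathcal C$ and $\mathcal A$, and under $\tilde f(u)$ for $\mathcal A(G)$. For a set of indices $\mathcal S$, write $x_{\mathcal S}$ for the corresponding subvector and $x_{\bar{\mathcal S}}$ for the rest.

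**Assumption 3.**

1. Null treatments: $|\mathcal C|>q$ and $|\mathcal C\cap\mathcal A|\le(|\mathcal C|-q)/2$.
2. Equivalence: each admissible $\tilde f(x,u)$ is the distribution of $\{X,V(U)\}$ for some invertible $V$.
3. Completeness: for each $\mathcal S\subset\mathcal C$ of size $q$, each $x_{\bar{\mathcal S}}$ and each bounded $g$, if $E\{g(U)\mid X_{\mathcal S},X_{\bar{\mathcal S}}=x_{\bar{\mathcal S}}\}=0$ almost surely, then $g(U)=0$ almost surely.

This is again implied by the corresponding assumption of Miao et al. (2023). The distributions $f(\cdot\mid x)$ and $\tilde f(\cdot\mid x)$ are images of each other under $V$ and $V^{-1}$, so they vary with the same coordinates of $x$. Hence $\mathcal C$ can be computed from any admissible $\tilde f$.

Call a candidate *sparse* if it obeys the null treatments restriction, that is, if $|\mathcal C\cap\mathcal A(G)|\le(|\mathcal C|-q)/2$.

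**Theorem 2** (Miao et al., 2023, Theorem 2). *Let Assumptions 1 and 3 hold, and let $\tilde f$ be admissible. Then exactly one sparse candidate $G$ solves*
$$P(Y\le y\mid x)=\int G(y\mid u,x)\,\tilde f(u\mid x)\,du,\tag{5}$$
*and this candidate satisfies (3).*

The restriction to sparse candidates is implicit in the original statement and explicit in its proof. It is needed, because $G(y\mid u,x)=P(Y\le y\mid x)$ always solves (5).

The proof again reduces the equation to (4). The role of $Z$ is played by $q$ confounded treatments on which neither $F$ nor $G$ depends. The number $q$ enters only as the size of $\mathcal S$, so the proof also covers the variant in which $q$ is replaced by an integer $s\ge q$.

### 4.2 Hypothesis testing

Sparsity serves only to find those $q$ treatments. Under the sharp null hypothesis $\mathcal A=\emptyset$, any $q$ confounded treatments on which $G$ does not depend will do. Thus, for each $\mathcal S\subset\mathcal C$ of size $q$, equation (5) has exactly one solution free of $x_{\mathcal S}$. By (4), its average under $\tilde f(u)$ is $E\{F(y\mid U)\}=P(Y\le y)$. This recovers Proposition 3 of Miao et al. (2023), on which their test of no joint effect is based.

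## 5. Discussion

Both theorems follow by evaluating a candidate at $V(U)$ and comparing it with the true outcome model. Apart from the g-formula, the proofs use only iterated expectations, one application of completeness and, for null treatments, a count of indices.

We have not addressed how to verify equivalence and completeness in particular models, which is a separate and harder question. Nor does the shorter proof ease estimation, since (2) and (5) remain ill-posed in general.

---

# Supplement

## S.1. Proof of theorems and propositions

For a candidate $G$, write
$$\Delta_{x,y}(u)=F(y\mid u,x)-G\{y\mid V(u),x\}.$$
Then $|\Delta_{x,y}|\le1$, and (4) says that $\Delta_{x,y}(U)=0$ almost surely for all $(x,y)$.

### S.1.1 Proof of Theorem 1

Let $G$ be any candidate. By the exclusion restriction, the left side of (2) is $E\{F(y\mid U,x)\mid x,z\}$. By equivalence, the right side is $E[G\{y\mid V(U),x\}\mid x,z]$. Hence
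$$(2)\iff E\{\Delta_{x,y}(U)\mid X=x,Z\}=0\ \text{ almost surely for all }(x,y)\iff(4),$$
where the second equivalence is completeness.

The candidate $G_0(y\mid u,x)=F\{y\mid V^{-1}(u),x\}$ satisfies (4), which gives existence. Since $V(U)$ has distribution $\tilde f(u)$, identity (4) determines $G$, which gives uniqueness. Taking expectations in (4) and using (1) gives (3). $\square$

### S.1.2 Proof of Theorem 2

By iterated expectations and equivalence, (5) says that
$$E\{\Delta_{x,y}(U)\mid X=x\}=0\quad\text{for all }(x,y).\tag{S.1}$$
The candidate $G_0(y\mid u,x)=F\{y\mid V^{-1}(u),x\}$ has $\Delta_{x,y}=0$ and $\mathcal A(G_0)=\mathcal A$, so it is a sparse solution.

Let $G$ be any sparse solution. The sets $\mathcal A$ and $\mathcal A(G)$ together contain at most $|\mathcal C|-q$ elements of $\mathcal C$, so some $\mathcal S\subset\mathcal C$ of size $q$ avoids both.

Fix $(x,y)$, and let $x'$ agree with $x$ outside $\mathcal S$. Changing one coordinate at a time shows that $\Delta_{x',y}(U)=\Delta_{x,y}(U)$ almost surely. Applying (S.1) at every such $x'$ gives
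$$E\{\Delta_{x,y}(U)\mid X_{\mathcal S},X_{\bar{\mathcal S}}=x_{\bar{\mathcal S}}\}=0.$$
Completeness now yields (4). As before, (4) determines $G$, and its expectation is (3). $\square$

### S.1.3 Proof of Proposition 1

(i) The proof of Theorem 1 uses $V^{-1}$ only to define $G_0$. The equivalence of (2) and (4), uniqueness and (3) therefore hold for any $V$.

(ii) For bounded $g$,
$$E[g\{V'(V(U))\}\mid x,z]=\int g\{V'(u)\}\,\tilde f(u\mid x,z)\,du=E\{g(U)\mid x,z\}.$$
By completeness, $g\{V'(V(U))\}=g(U)$ almost surely. Taking $g(u)=\arctan u_j$ for $j=1,\ldots,q$ gives $V'\{V(U)\}=U$ almost surely. The candidate $F\{y\mid V'(u),x\}$ then satisfies (4), and hence (2).

(iii) Choose $x_0$ and a bounded $g$ such that $E\{g(U)\mid X=x_0,Z\}=0$ but $g(U)$ is not almost surely zero. Rescale so that $|g|\le1/2$. Let $Y$ be a Bernoulli variable with mean $1/2$, independent of $(X,Z,U)$, and set $Y(x)=Y$ for all $x$. Assumption 1 and the exclusion restriction hold.

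The Bernoulli candidate with mean $1/2$ solves (2). So does the Bernoulli candidate with mean $1/2+g\{V^{-1}(u)\}$ at $x=x_0$ and mean $1/2$ elsewhere. At $x_0$, the two differ on a set of positive probability under $\tilde f(u)$. $\square$
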